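# A Convergence Analysis of the S-path Samplers for a Bathtub Failure Rate via Mountain Climbing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a completely random measure prior, the Bayes estimator of a bathtub-shaped failure rate is a sum over two $\mathbf S$-paths. Ho (2007) approximates it by an iterative and by a non-iterative Monte Carlo procedure. We ask how much work each needs, and find that they behave in opposite ways. The iterative accelerated path sampler mixes in polynomial time from any initial path, for any data whose distance from the change point is at least inverse polynomial. This holds for generalized gamma priors and, more generally, for Lévy densities that are nearly log-concave. Within a regularly varying family of departures from log-concavity, we find exactly when polynomial mixing fails. The non-iterative sequential importance path sampler, in contrast, needs a stretched exponential number of draws on almost every sample from a smoothly increasing failure rate. The main tool is a way of exchanging the steps of two lattice walks gradually while cutting them in a bounded number of places.

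## 1. Introduction

A failure rate that first falls and then rises is a standard description of the life of a manufactured item. Building on Dykstra and Laud (1981), Lo and Weng (1989) and James (2005), Ho (2007) models such a bathtub-shaped failure rate by

$$
\lambda(t\mid\mu,\theta)=\int\big[\mathbb I(t-\theta\le u<0)+\mathbb I(0<u\le t-\theta)\big]\,\mu(du),
$$

where $\mu$ is a completely random measure with Lévy measure $\rho(dx|u)\eta(du)$. Given the change point $\theta$, the posterior is a mixture over two independent $\mathbf S$-paths [Brunner and Lo (1989)]. Each path is drawn either by the accelerated path (AP) sampler, a Markov chain [Ho (2006a)], or by the sequential importance path (SIP) sampler [Ho (2006b)]. Both are valid as the Monte Carlo size grows with the data held fixed. Their efficiency appears to have been studied only by simulation.

Quantitative results exist for other mixture samplers. Petrone, Roberts and Rosenthal (1999) prove uniform ergodicity for Dirichlet process mixtures and leave sharper general bounds open. For Gaussian mixtures, Tosh and Dasgupta (2014) prove slow mixing of a Gibbs sampler, and Mou, Ho, Wainwright, Bartlett and Jordan (2019) design a rapidly mixing chain for two components. Ascolani, Manildo and Zanella (2026) obtain variance comparisons and scaling limits, and Franzolini and Gaffi (2026) bound the cost of an iteration of slice samplers. For failures of importance sampling, see Bezáková, Sinclair, Štefankovič and Vigoda (2012) and Chatterjee and Diaconis (2018). None of these results covers the path samplers.

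Our conclusions are easiest to state for

$$
\rho(dx|u)=x^{-1-\sigma}e^{-bx-V(x)}\,dx,\qquad 0\le\sigma<1,\quad b>0, \tag{1}
$$

with $V\ge0$ nondecreasing. The choice $V=0$ gives the generalized gamma process, and $V=\sigma=0$ gives the gamma process of Ho's simulations. Let $N$ be the sample size.

* If $V(x)=O(\log x)$, the mixing time of the AP sampler is polynomial in $N$ and the reciprocal distance from $\theta$ to the nearest failure. Nothing is assumed about how the data arose.
* If $V$ is regularly varying with index less than one, the condition $V(x)=O(\log x)$ is also necessary.
* If $V=0$ and the true rate increases smoothly after $\theta$, the SIP sampler needs $\exp(cN^{(1-\sigma)/8})$ draws to produce one path in a band that carries almost all of the posterior.

The upper bound uses the encoding method of Jerrum and Sinclair (1989), in which two independent posterior draws gradually trade their increments. Related exchanges appear in Morris and Sinclair (2004) for knapsack constraints and in Sheffield (2005) for random surfaces. Here the likelihood constrains every partial sum, and the prior charges a polynomial factor for each jump that the exchange divides. Lemma 3.1 respects all the constraints while dividing at most eighteen jumps. For this reason the exponent does not depend on the mass of $\eta$ or on the number of jumps.

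Section 2 recalls the posterior and the two algorithms. Section 3 treats the AP sampler and Section 4 the SIP sampler. The change point is fixed throughout.

## 2. Posterior weights of the two S-paths

Suppose $N$ items are observed until time $\tau$. Let $T_i$ be the failure time of item $i$, or $\tau$ if it is censored, and fix $\theta\in[0,\tau]$. Both procedures treat the two sides of $\theta$ independently, so it suffices to study one side.

Let $Y_1\ge\dots\ge Y_n>0$, with $n\ge2$, be the distances from $\theta$ of the failures on that side. On the left side, reflect the Lévy measure about the origin. For $0<y\le Y_1$, let $g(y)$ be the integral of $\sum_i\mathbb I(T_i\ge t)$ over $[\theta+y,\tau]$ on the right side, or over $[0,\theta-y]$ on the left. Then $g$ is nonincreasing, $N$-Lipschitz and at most $N\tau$. Put

$$
\kappa_\ell(y)=\int x^\ell e^{-g(y)x}\rho(dx|y),\qquad
w_j(\ell)=\frac1{(\ell-1)!}\int_0^{Y_j}\kappa_\ell(y)\,\eta(dy).
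$$

By Ho (2007, Theorem 2.1 and its proof), the latent partition $\mathbf p$ of $\{1,\dots,n\}$ has posterior law

$$
\Pi(\mathbf p)\propto\prod_{C\in\mathbf p}(|C|-1)!\,w_{\max C}(|C|). \tag{2}
$$

Let $m_j$ be the size of the cell with maximum $j$, or zero if there is none, and let $S_j=m_1+\dots+m_j$. The resulting paths are the nondecreasing integer sequences with $S_0=0$, $S_j\le j$ and $S_n=n$. Their law is

$$
\pi(\mathbf S)\propto\phi(\mathbf S)=\prod_{m_j>0}\binom{j-1-S_{j-1}}{j-S_j}(m_j-1)!\,w_j(m_j).
$$

**Lemma 2.1.** *With $d_j=j-S_{j-1}$,*

$$
\phi(\mathbf S)=\prod_{m_j=0}d_j\prod_{m_j>0}w_j(m_j). \tag{3}
$$

*Proof.* The coefficient of $w_j(m_j)$ is $(d_j-1)!/(d_{j+1}-1)!$. The product of these ratios over all $j$ is one, since $d_1=d_{n+1}=1$. When $m_j=0$ the ratio is $1/d_j$. ∎

Like any product of nearest-neighbour factors, (3) can be summed by a forward recursion. Our subject is the behaviour of the following two samplers.

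**Algorithm 2.1 (AP sampler).** A cycle consists of steps $r=1,\dots,n-1$. At step $r$, let $q$ be the first index after $r$ with $m_q>0$. Replace the common value of $S_r,\dots,S_{q-1}$ by an integer in $[S_{r-1},\min(r,S_q-1)]$, drawn with probability proportional to $\phi$ of the resulting path.

**Algorithm 2.2 (SIP sampler).** Fix $S_0=0$ and $S_n=n$, and visit the other indices in uniformly random order. At index $I$, let $p<I<q$ be the nearest indices already fixed. Draw $S_I\in[S_p,\min(I,S_q)]$ with probability proportional to $\phi$ of the path in which each coordinate not yet fixed copies its predecessor.

Step $r$ of the AP sampler divides the paths into classes and resamples from $\pi$ within the current class. Its transition operator $P_r$ is therefore an orthogonal projection in $L^2(\pi)$. We say that two paths in a common class, for some $r$, differ by an *AP move*. Let $t_{\rm mix}(\varepsilon)$ be the least number of cycles that brings the chain within total variation distance $\varepsilon$ of $\pi$ from every initial path.

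## 3. The accelerated path sampler

### 3.1 An exchange of two walks

Let $D_0,\dots,D_K$ be a walk with steps $\pm1$ and $D_0=D_K=0$. For a set of steps $A\subseteq\{1,\dots,K\}$, put

$$
D^A_s=\sum_{i\in A,\ i\le s}(D_i-D_{i-1}),\qquad \bar D^A_s=D_s-D^A_s .
$$

Call $A$ *admissible* if $D^A_s$ lies between $0$ and $D_s$ for every $s$.

**Lemma 3.1.** *One can pass from $\emptyset$ to $\{1,\dots,K\}$ in at most $K^2$ moves, each changing the membership of two steps, through admissible sets that are unions of at most nine intervals.*

*Proof.* Treat the excursions from zero one at a time, from left to right. By symmetry we may assume that $D_s>0$ for $0<s<K$.

*Rises and falls.* Consider sequences $0=t_0<t_1<\dots<t_{2q}=K$ such that the value of $D$ at each even-numbered time is at most $3/4$ of its value at each adjacent odd-numbered time. Choose one with $q$ maximal and, subject to that, with $\sum_i(-1)^{i+1}D_{t_i}$ maximal. Call the intervals between these times rises and falls, alternately.

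By the second maximality, $D$ goes from its minimum to its maximum on each rise. By the first,

$$
D_t<\tfrac43D_s\qquad\text{whenever $t<s$ lie in the same rise},
$$

for otherwise $t$ and $s$ could be inserted in the sequence. The time-reversed statements hold for falls.

Cut each rise at its last visit to every level strictly between its end levels. This gives *up blocks* $U_1,\dots,U_Z$, listed in time order. Cutting the falls at first visits gives *down blocks* $W_1,\dots,W_Z$. On an up block $(a,b]$ and a down block $(a',b']$, integrality gives

$$
\begin{aligned}
D_b&=D_a+1, & 0\le D_t-D_a&\le1+D_a/3 &&(a\le t\le b),\\
D_{a'}&=D_{b'}+1, & 0\le D_{t'}-D_{b'}&\le1+D_{b'}/3 &&(a'\le t'\le b').
\end{aligned} \tag{4}
$$

*Two lists.* List the steps of $U_1$, then those of $U_2$, and so on, reading each block from right to left. Let $\Phi_i$ be the sum of the first $i$ increments in this list. List the down blocks in the same way, and let $\Psi_j$ be minus the sum of the first $j$ increments.

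An initial segment of the first list consists of $U_1,\dots,U_{k-1}$ and a part $(t,b]$ of $U_k=(a,b]$. An initial segment of the second consists of $W_1,\dots,W_{l-1}$ and a part $(t',b']$ of $W_l=(a',b']$. In this notation,

$$
\Phi_i=k-(D_t-D_a),\qquad \Psi_j=l-1+(D_{t'}-D_{b'}).
$$

Since $D_a\le k-1$ and $D_{b'}\le Z-l$, (4) shows that $\Phi$ and $\Psi$ stay in $[0,Z]$. Both are walks with steps $\pm1$ from $0$ to $Z$.

We now use the mountain climbing argument [see Goodman, Pach and Yap (1989)]. Form a graph on the pairs $(i,j)$ with $\Phi_i=\Psi_j$, joining two pairs if each coordinate differs by one. The initial and final pairs have degree one. Any other pair containing an endpoint has degree two. An interior pair has degree $uu'+(2-u)(2-u')$, where $u$ and $u'$ count the higher neighbours of $i$ and $j$, and this number is even. Hence a path, of length at most $K^2$, joins the initial pair to the final pair.

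To each pair on this path associate the union $A$ of the two initial segments. Consecutive sets differ in two steps, and $D^A_K=0$.

*Admissibility.* First, $U_k$ precedes $W_l$. Otherwise $D_a$ and $D_{b'}$ both lie in $[1,k-l-1]$, and $\Phi_i=\Psi_j$ together with (4) gives the contradiction

$$
k-l+1\le 2+\tfrac23(k-l-1).
$$

It follows that $\bar D^A=0$ up to time $a$ and $D^A=0$ from time $b'$ on.

On $U_k$ we have $\bar D^A_s=D_{\min(s,t)}-D_a$. This lies in $[0,D_s]$, because $D_t-D_a\le\max(1,D_a)\le D_s$ by (4). In the same way, $D^A_s=D_{\max(s,t')}-D_{b'}$ lies in $[0,D_s]$ for $a'\le s\le b'$.

Between $b$ and $a'$, the walk $\bar D^A$ moves only along whole up blocks, so it is at least $\bar D^A_b\ge0$. The walk $D^A$ moves only along whole down blocks, so it is at least $D^A_{a'}\ge0$. Thus $A$ is admissible.

*Number of intervals.* Let $h_1,\dots,h_r$ be the heights of the peaks whose rise and fall both lie in $[b,a']$. The rise and the fall at peak $i$ each have net size at least $h_i/4$. At that peak, therefore,

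$$
h_i=\bar D^A+D^A\ge\tfrac14(h_1+\dots+h_i)+\tfrac14(h_i+\dots+h_r).
$$

Taking the lowest peak gives $r\le4$. So at most six falls meet $(b,a']$. The set $A$ consists of their intersections with $(b,a']$, together with $(0,a]$, $(t,b]$ and $(t',b']$. Excursions already treated merge with the interval $(0,a]$. ∎

### 3.2 When the Lévy density is nearly log-concave

Suppose $\eta$ has a density $\eta'$. Put $\xi_0=1$ and $\xi_\ell=\kappa_\ell\,\eta'/\ell!$ for $\ell\ge1$. Let $L\ge\max(n,Y_1,1/Y_n)$ be such that, for $y,y'\in(0,Y_1]$ and all subscripts in $\{0,\dots,n\}$,

* **(C1)** $L^{-1}\le\xi_{\ell+1}(y)/\xi_\ell(y)\le L$;
* **(C2)** $\xi_\ell(y)\le L\,\xi_\ell(y')$ whenever $y\le y'+1/L$;
* **(C3)** $\xi_\ell(y)\xi_{\ell'}(y)\le L\,\xi_k(y)\xi_{\ell+\ell'-k}(y)$ whenever $\ell\le k\le\ell'$.

Write $x\preceq x'$ if $x\le L^Cx'$ for an absolute constant $C$, and $x\approx x'$ if also $x'\preceq x$. By (C2),

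$$
L^{-2}\xi_\ell(Y_j)\le\int_0^{Y_j}\xi_\ell(y)\,dy\le L^2\xi_\ell(Y_j),
\qquad\text{so that}\qquad w_j(\ell)\approx\xi_\ell(Y_j). \tag{5}
$$

A *bridge* for a law $\nu$ on a finite set is a random sequence $X_0,\dots,X_T$, of deterministic length $T\preceq1$, with two properties. The ends $X_0$ and $X_T$ are independent, each with law at least $\nu/2$. Moreover, $\Pr(X_t=x)\preceq\nu(x)$ for all $t$ and $x$. Repeated states are allowed, so shorter sequences can be padded.

**Lemma 3.2.**

(i) *Replace each possible transition $(x,x')$ of a bridge by a route of length $\preceq1$ whose states $z$ satisfy $\nu(z)\succeq\min\{\nu(x),\nu(x')\}$. If each state lies on $\preceq1$ routes, the result is a bridge.*

(ii) *If $\pi$ has a bridge made of AP moves, then $t_{\rm mix}(\varepsilon)\preceq\log(1/\varepsilon)$ for $\varepsilon\le1/2$, whatever the order of the steps in each cycle.*

*Proof.* At any time, the transition $(x,x')$ has probability $\preceq\min\{\nu(x),\nu(x')\}$. Summing over the routes through $z$ proves (i).

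For (ii), let $f$ have mean zero in $L^2(\pi)$. If $x$ and $x'$ differ by an AP move, then $P_rf(x)=P_rf(x')$ for some $r$, so

$$
(f(x)-f(x'))^2\le2\sum_r\big[(f-P_rf)^2(x)+(f-P_rf)^2(x')\big].
$$

The Cauchy–Schwarz inequality along the bridge gives

$$
\tfrac12\|f\|^2\le\mathbb E\big(f(X_0)-f(X_T)\big)^2\preceq\sum_r\|f-P_rf\|^2 .
$$

We pass to a full cycle as in Gaitonde and Mossel (2024). Let $f=f_0,f_1,\dots,f_{n-1}$ result from applying the projections in any order. If $P_r$ is applied $s$th, then $f_s$ is in its range. Hence, by Cauchy–Schwarz and Pythagoras,

$$
\|f-P_rf\|^2\le\|f-f_s\|^2\le n\sum_i\|f_i-f_{i-1}\|^2=n\big(\|f\|^2-\|f_{n-1}\|^2\big).
$$

So a cycle contracts functions of mean zero by a factor $1-L^{-C}$. After $t$ cycles, the total variation distance is at most $(\min\pi)^{-1/2}(1-L^{-C})^t$. Finally, there are at most $4^n$ paths, so (3), (5) and (C1) give $\min\pi\ge L^{-Cn}$. ∎

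**Theorem 3.1.** *There is an absolute constant $C$ such that, under (C1)–(C3),*

$$
t_{\rm mix}(\varepsilon)\le L^C\log(1/\varepsilon),\qquad 0<\varepsilon\le\tfrac12 .
$$

*The same bound holds for any order of the steps within the cycles.*

*Proof.* We construct a bridge for the numbers of items attached to each location. We then carry it to partitions, and from partitions to paths.

*Step 1: discrete locations.* Let $\delta=L^{-6}$, and let the *sites* $v_1>\dots>v_R$ be the multiples of $\delta$ in $(0,Y_1]$. Put $r_i=\#\{j:Y_j\ge v_i\}$, so that $r_1\le\dots\le r_R=n$. Define

$$
\omega_i(0)=1,\qquad \omega_i(\ell)=\int_{v_i-\delta}^{v_i}\xi_\ell(y)\,dy\approx\xi_\ell(v_i)\quad(\ell\ge1).
$$

An *allocation* sends each item $j$ to a site $i$ with $j\le r_i$. Give it probability proportional to $\prod_iM_i!\,\omega_i(M_i)$, where $M_i$ is the number of items at site $i$. Grouping the items by site yields a partition.

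The law of this partition lies between $\Pi/2$ and $2\Pi$. Indeed, give the cells $C$ of a partition independent locations, with densities proportional to $\xi_{|C|}$ on $(0,Y_{\max C}]$, and round these up to multiples of $\delta$. The ratio of the partition's new weight to its weight in (2) is the probability that the rounded locations are distinct and still in their ranges. The densities are at most $L^3$ by (C2) and (5). So this probability is at least $1-n^2L^3\delta\ge1/2$.

Let $H_i=M_1+\dots+M_i$. There are $\prod_i\binom{r_i-H_{i-1}}{M_i}$ allocations with given counts. The counts therefore have law

$$
\nu(M)\propto\prod_{i\le R}\omega_i(M_i)\prod_{i<R}F_i(H_i),\qquad
F_i(h)=\frac{(r_{i+1}-h)!}{(r_i-h)!}\,\mathbb I(h\le r_i). \tag{6}
$$

Each $F_i$ is nonincreasing and log-concave, being a product of decreasing linear factors on an interval.

*Step 2: a bridge for the counts.* Draw $M$ and $M'$ independently from $\nu$. Form a walk $D$ by taking, for $i=1,\dots,R$ in turn, $|M_i'-M_i|$ steps with the sign of $M'_i-M_i$. It has at most $2n$ steps and ends at zero.

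For each set $A$ supplied by Lemma 3.1, let $M^A_i$ be $M_i$ plus the increments of site $i$ that lie in $A$. Let $\bar M^A=M+M'-M^A$. Then $M^A$ passes from $M$ to $M'$ by transfers of one unit at a time.

By admissibility, the $i$th partial sums of $M^A$ and $\bar M^A$ lie between $H_i$ and $H_i'$, and they add up to $H_i+H_i'$. The product of their two $F_i$ factors is thus at least $F_i(H_i)F_i(H'_i)$.

Since $A$ has at most nine intervals, it divides the steps of at most eighteen sites. At every other site, $(M^A_i,\bar M^A_i)$ is $(M_i,M_i')$ or $(M_i',M_i)$. At a divided site both counts lie between $M_i$ and $M'_i$, and (C3) applies. Hence

$$
\nu(M)\nu(M')\preceq\nu(M^A)\nu(\bar M^A). \tag{7}
$$

The pair $(M,M')$ can be recovered from $(M^A,\bar M^A)$ and a record of the divided sites, their values $M_i$, and the at most nine ranges of exchanged sites. There are $\preceq1$ possible records. Summing (7) over the record and over $\bar M^A$ shows that $\Pr(M^A=x)\preceq\nu(x)$ at each time. This is a bridge for $\nu$.

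Next, route each transferred unit through all intervening sites. The partial sums along the route lie between those at its two ends. Monotonicity of the $F_i$ and (C1) therefore give the weight condition of Lemma 3.2(i). A state on a route, together with three sites, determines the route. So we may assume that all transfers are between adjacent sites.

*Step 3: a bridge for partitions.* We use the sequential construction of permutations with one-sided restrictions [see Diaconis, Graham and Holmes (2001)]. Given the counts, let $i(s)$ be the site with $H_{i-1}<s\le H_i$. Take independent uniform variables $u_1,\dots,u_n$ on $[0,1)$. Start from the list $(1,\dots,n)$. For $s=1,\dots,n$, exchange the entries in positions

$$
s\qquad\text{and}\qquad s+\lfloor u_s(r_{i(s)}-s+1)\rfloor,
$$

and send the item now in position $s$ to site $i(s)$.

Since $r_{i(s)}$ is nondecreasing in $s$, positions $s,\dots,r_{i(s)}$ hold exactly the unused items eligible for that site when stage $s$ begins. The allocation is therefore uniform given the counts, as it is under the law of Step 1.

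Run the bridge of Step 2 with the $u_s$ fixed, and then replace the $u_s$ one at a time by independent copies. Each transition changes one $i(s)$ or one $u_s$. This alters one transposition, hence at most three positions of the final list, and so at most four items change site. We obtain a bridge for $\Pi$ in which consecutive partitions agree after four items are deleted.

To *detach* an item is to make it a singleton. By (2), (5), (C1) and (C2), a detachment reduces $\Pi$ by at most a factor $L^C$. Join consecutive partitions by detaching the four items from each. A partition lies on $n^{O(1)}$ of these routes. Lemma 3.2(i) gives a bridge for $\Pi$ made of detachments and their inverses.

*Step 4: a bridge for paths.* Map each partition to its path, which gives a bridge for $\pi$. A nontrivial detachment takes a path $\mathbf S$ to $\mathbf S^K$, where

$$
\mathbf S^k=\mathbf S+k\,\mathbb I_{[i,j)},\qquad i<j,\quad m_i=0,\quad 1\le K<m_j .
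$$

Every $\mathbf S^k$ with $0\le k\le K$ is a path. By (3) and (5), apart from a factor free of $k$,

$$
\phi(\mathbf S^k)\approx z(k):=\xi_k(Y_i)\,\xi_{m_j-k}(Y_j)\prod_{i<l<j,\ m_l=0}(d_l-k).
$$

Condition (C3) gives $z(k-t)z(k+t)\le L^2z(k)^2$. Apply this at a minimizer $k$ of $z$, with $t=\min(k,K-k)$. It shows that $\min z\ge L^{-2}\min\{z(0),z(K)\}$.

To go from $\mathbf S^k$ to $\mathbf S^{k+1}$, pass through the paths $\mathbf S^k+\mathbb I_{[l,j)}$. Here $l$ runs downwards through the jump locations in $(i,j)$ and ends at $i$. Each transition takes one unit from the first jump after $l$ and leaves that jump positive, so it is an AP move at $r=l$.

Each of these paths lies below $\mathbf S^{k+1}$, and its increments differ from those of $\mathbf S^{k+1}$ by one unit at no more than two indices. By (3), (5) and (C1), its weight is $\succeq\phi(\mathbf S^{k+1})$. A path on a route, together with $(i,j,K,k,l)$, determines the route. Lemma 3.2(i) now gives a bridge of AP moves, and Lemma 3.2(ii) completes the proof. ∎

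From now on, $\eta'$ is bounded away from zero and infinity on $[-\tau,\tau]$. Constants $c,C>0$ may depend on the prior and on $\tau$.

**Corollary 3.1.** *Let $\rho(dx|u)=x^{-1-\sigma}Q(x)e^{-V(x)}dx$, where $\sigma<1$, $Q$ is integrable and log-concave on $(0,\infty)$ with $Q(0+)=1$, and $V\ge0$ is nondecreasing. For every data set and $\varepsilon\le1/2$,*

$$
t_{\rm mix}(\varepsilon)\le(N+1/Y_n)^C\,e^{CV(CN)}\log(1/\varepsilon).
$$

*Proof.* First let $V=0$. We use the following result of Borell (1973): if $f$ is integrable and log-concave on $(0,\infty)$, then $t\mapsto\int x^{t-1}f(x)\,dx/\Gamma(t)$ is log-concave for $t>0$. It shows that $\kappa_\ell/\Gamma(\ell-\sigma)$ is log-concave in $\ell\ge1$.

The ratio $\kappa_{\ell+1}/\kappa_\ell$ is the mean of the law proportional to $x^\ell e^{-gx}\rho(dx)$. It increases with $\ell$ and decreases with $g$. Since $0\le g\le N\tau$, both $\kappa_1$ and $\kappa_2$ lie in $[N^{-C},C]$. Hence

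$$
N^{-C}\le\frac{\kappa_{\ell+1}}{\kappa_\ell}\le\frac{\ell-\sigma}{1-\sigma}\cdot\frac{\kappa_2}{\kappa_1}\le C\ell .
$$

This gives (C1) with $L=(N+1/Y_n)^C$. It also shows that the nondecreasing function $\log\kappa_\ell(y)$ is $CN^2$-Lipschitz, which gives (C2). Since $\Gamma(\ell-\sigma)/\ell!$ lies between $N^{-C}$ and $N^C$, log-concavity gives (C3) for positive subscripts. The case $\ell=0$ follows on comparing $\xi_0\xi_{\ell'}$ with $\xi_1\xi_{\ell'-1}$ by (C1).

For general $V$, Markov's inequality shows that each $\kappa_\ell$ is multiplied by a factor in $[\frac12e^{-V(CN)},1]$. It suffices to multiply $L$ by $4e^{2V(CN)}$. ∎

**Remark 3.1.** The corollary covers the gamma, inverse Gaussian and other generalized gamma processes with $b>0$. It also covers the beta Lévy densities $x^{-1}(1-x)^{\beta-1}$ on $(0,1)$ with $\beta\ge1$. Multiplying $\eta$ by $A\ge1$ multiplies $L$ by at most $A$, so the mass of the prior may itself grow polynomially. For the proportional hazards model of Ho (2007, Section 6) with fixed coefficients $\boldsymbol\beta$, the same proof applies with $N$ replaced by $N+\sum_i\exp(\boldsymbol\beta^T\mathbf X_i)$. We have not optimized the exponent, and the bound is not meant as a practical burn-in length.

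### 3.3 When it is not

The next result shows that the factor $e^{CV(CN)}$ in Corollary 3.1 reflects a real bottleneck.

**Theorem 3.2.** *Let $\theta<\tau$, and let $\rho$ be given by (1) with $V$ regularly varying of index $\gamma\in[0,1)$. Along any sequence of sample sizes with $V(N)/\log N\to\infty$, there are data sets with $Y_n\ge N^{-2}$ for which eventually*

$$
t_{\rm mix}(1/4)\ge e^{cV(N)}.
$$

*Hence, in this family, the mixing time is bounded by a polynomial in $N+1/Y_n$ for all data if and only if $V(x)=O(\log x)$.*

*Proof.* The last statement follows from the first and Corollary 3.1. To prove the first, we construct a posterior with two wells that no AP move connects.

*The data.* Let $n=N$ and $\Lambda=V(n/b)$, so that $\log n=o(\Lambda)$ and $\Lambda=o(n)$. For positive constants $\alpha,\beta,\epsilon$ chosen below, put $j_2=n-\lceil\beta\Lambda\rceil$ and $j_1=j_2-\lceil\epsilon\Lambda\rceil$.

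All items fail after $\theta$, in three tied groups with indices in $(0,j_1]$, $(j_1,j_2]$ and $(j_2,n]$. Take $Y_n=n^{-2}$. Since $g(Y_1)=0$ and $g(Y_{j+1})-g(Y_j)=j(Y_j-Y_{j+1})$, we can choose the two gaps so that $a_j=1/(b+g(Y_j))$ takes the values

$$
b^{-1},\qquad b^{-1}e^{-\epsilon\alpha\Lambda/n},\qquad b^{-1}e^{-(\epsilon\alpha+2\beta)\Lambda/n}
$$

on the three groups. Then $Y_1=O(\Lambda/n^2)$ and $\sup g\to0$. The weights are continuous in the data, so a small perturbation removes the ties if desired.

*Large deviations.* Let $x_i=1-S_{j_i}/n$ for $i=1,2$. Write $\langle x\rangle=x^\gamma$ for $x>0$ and $\langle0\rangle=0$. On the triangle $1\ge x_1\ge x_2\ge0$, define the lower semicontinuous function

$$
J(x_1,x_2)=\epsilon(\alpha x_1-\log x_1)+\beta(2x_2-\log x_2)+\langle1-x_1\rangle+\langle x_1-x_2\rangle+\langle x_2\rangle .
$$

We claim that, under $\pi$, each neighbourhood of a minimizer of $J$ has probability $e^{-o(\Lambda)}$. We also claim that each closed set containing no minimizer has probability at most $e^{-c\Lambda}$.

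For $b'\ge b$, put $V_{b'}(\ell)=-\log\mathbb E\exp\{-V(\Gamma_{\ell-\sigma}/b')\}$, where $\Gamma_s$ is a standard gamma variable of shape $s$. Exponential concentration of $\Gamma_s/s$ and $V(x)=o(x)$ give $V_{b'}(\ell)\sim V(\ell/b')$. Since $V_{b'}>0$ and $\gamma<1$, Bingham, Goldie and Teugels (1987, Theorem 1.5.3) gives

$$
\min_{1\le\ell\le m}V_{b'}(\ell)/\ell\sim V(m/b')/m . \tag{8}
$$

For fixed $b'>b$ and large $n$, the definition of $w_j$ yields

$$
n^{-C}a_j^\ell e^{-V_b(\ell)}\le w_j(\ell)\le n^{-1}a_j^\ell e^{-V_{b'}(\ell)}. \tag{9}
$$

The lower bound comes from integrating over $(Y_j-n^{-2},Y_j]$, and the upper bound from $Y_1=o(1/n)$.

On the three groups, $d_j/j$ is at most $1$, $x_1$ and $x_2$ respectively. Thus (3) gives

$$
\frac{\phi(\mathbf S)}{n!\,b^{-n}}\le
\Big(\prod_{m_j>0}\frac1{nd_j}\Big)\,
x_1^{\epsilon\Lambda}x_2^{\beta\Lambda}
\exp\Big\{-\Lambda(\epsilon\alpha x_1+2\beta x_2)-\sum_{m_j>0}V_{b'}(m_j)\Big\}.
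$$

Since $m_j\le d_j$, the first product sums over all paths to at most $(1+1/n)^n$. By (8), jumps of total size $nx$, with $x$ bounded away from zero, contribute at least $\Lambda\{(xb/b')^\gamma-o(1)\}$ to the last sum.

Apply this to each of the three groups, pass to convergent subsequences of $(x_1,x_2)$, and let $b'\downarrow b$. It follows that a closed set $F$ has total weight at most $n!\,b^{-n}\exp\{-\Lambda\min_FJ+o(\Lambda)\}$.

Conversely, given a point with $x_2>0$, take the path with $S_{j_i}=\lfloor n(1-x_i)\rfloor$ and no jumps outside $\{j_1,j_2,n\}$. By (9), its weight is at least $n!\,b^{-n}\exp\{-\Lambda J(x_1,x_2)-o(\Lambda)\}$. Both claims follow.

*Two wells.* Let $J_0(x)=\beta(2x-\log x)+\langle1-x\rangle+\langle x\rangle$. Fix $\beta$ so large that $J_0(x)\ge J_0(\frac12)+(x-\frac12)^2$ on $[0,1]$. Subadditivity of $\langle\cdot\rangle$ gives $J\ge J_0(x_2)$, while $J(1,\frac12)=J_0(\frac12)+\epsilon\alpha$. So for small $\epsilon$ and all $\alpha\in[0,2]$, every minimizer has $x_2\in(\frac14,\frac34)$.

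For small $\epsilon$, every minimizer also has $x_1\in\{x_2,1\}$. If $\gamma=0$, an intermediate value of $x_1$ costs an extra unit. If $\gamma>0$, then $\partial^2J/\partial x_1^2\le16\epsilon-2\gamma(1-\gamma)<0$.

On the edge $x_1=1$, the minimum is $J_0(\frac12)+\epsilon\alpha$, attained only at $(1,\frac12)$. On the diagonal, we must minimize $J_0(x)+\epsilon(\alpha x-\log x)$ over $[\frac14,\frac34]$. This minimum exceeds the edge minimum at $\alpha=0$ and is below it at $\alpha=2$. Choose $\alpha\in(0,2)$ to make the two equal.

The derivative along the diagonal at $x=\frac12$ is $\epsilon(\alpha-2)\ne0$. So the minimizers of $J$ are the point $(1,\frac12)$ and a nonempty compact subset of the diagonal that avoids $(\frac12,\frac12)$ and $(1,1)$.

Choose open neighbourhoods $\mathcal A$ of that point and $\mathcal B$ of that subset. Take them so small that $\mathcal A$ misses the diagonal and every point of $\mathcal A$ differs from every point of $\mathcal B$ in both coordinates. An AP move that changes both $S_{j_1}$ and $S_{j_2}$ starts and ends on the diagonal. Hence no move connects $\mathcal A$ and $\mathcal B$.

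Start the chain from $\pi$ conditioned on the less probable of the two sets. Its law at every step is at most $e^{o(\Lambda)}\pi$. The chance of leaving that set within $t$ cycles is therefore at most $tn\,e^{-c\Lambda+o(\Lambda)}$. The set has stationary probability at most $\frac12$, and $\Lambda$ is of the order of $V(N)$, so the theorem follows. ∎

## 4. The sequential importance path sampler

Theorem 3.2 needs a special prior and special data. The SIP sampler fails without either. It fixes $S_I$ as though the path were flat up to the next fixed coordinate, and never revises that value. When the true rate is increasing, the value chosen is too large.

We consider the path to the right of $\theta<\tau$. Suppose the lifetimes are independent, with survival function $\bar F$ satisfying $\bar F(\theta)>0$. Suppose that on $[\theta,\tau]$ their failure rate $\lambda_0$ is positive, Lipschitz and nondecreasing, and that $\lambda_0'\ge c$ on some subinterval. The second test rate of Ho (2007, Section 4) is an example, for each value of $\theta$ fixed there. Constants may now also depend on $\bar F$ and $\theta$.

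Let $\varpi=\bar F(\theta)-\bar F(\tau)$. For $0\le x\le1$, define $t(x)\in[\theta,\tau]$ by $\bar F(t(x))=\bar F(\tau)+\varpi x$, and put

$$
G(x)=\frac1\varpi\int_{t(x)}^\tau\bar F(t)\,dt,\qquad h(x)=\frac{G(x)}{G'(x)},\qquad s(x)=x-h(x).
$$

Then $G'(x)=1/\lambda_0(t(x))$ is positive, Lipschitz and nondecreasing. So $h(x)$ is of order $x$, $s(0)=0$, and $s'=GG''/G'^2$ is bounded and nonnegative. Fix $[x_0,x_1]\subset(0,1)$ on which $G''\ge c$, and hence $s'\ge c$. Define the band

$$
E_N=\big\{\mathbf S:\ |S_j-ns(j/n)|\le W\ \text{ for } x_0n\le j\le x_1n\big\},\qquad W=n^{1-(1-\sigma)/7}.
$$

**Theorem 4.1.** *Let $\rho$ be given by (1) with $V=0$. For almost every sequence of lifetimes, $\pi(E_N)\to1$, while for all large $N$*

$$
\Pr(\text{a draw of the SIP sampler lies in }E_N)\le\exp\{-cN^{(1-\sigma)/8}\}.
$$

*Proof.* Write $\tilde O$ for a bound up to powers of $\log n$, and let $a_j=1/(b+g(Y_j))$. By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, almost surely $n/N\to\varpi$, eventually $Y_n\ge N^{-3}$, and

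$$
\max_j|a_j^{-1}-nG(j/n)|=\tilde O(\sqrt n). \tag{10}
$$

Since $\kappa_\ell=\Gamma(\ell-\sigma)(b+g)^{\sigma-\ell}$, we also have

$$
n^{-C}a_j^\ell\le w_j(\ell)\le Cn^\sigma a_j^\ell . \tag{11}
$$

*The posterior.* By (10) and $b\le a_j^{-1}\le Cn$, we have $|\log\{a_jnG(j/n)\}|\le\tilde O(\sqrt n)/j$. Also $\sum m_j/j\le\sum1/j$, because $S_j\le j$. Summation by parts, using $m_j=1+d_j-d_{j+1}$, gives uniformly over paths

$$
\sum_jm_j\log a_j=\text{constant}-\sum_{j\ge2}d_j/\bar d_j+\tilde O(\sqrt n).
$$

Here $\bar d_j=1/\log\{G(j/n)/G((j-1)/n)\}$, which equals $nh(j/n)+O(1)$ and is of order $j$. Let $\psi(z)=z-1-\log z$. By (3) and (11), there is a factor $\Omega$, free of the path, such that

$$
\phi(\mathbf S)=\Omega\exp\Big\{\tilde O(\sqrt n)-\sum_{j\ge2,\ m_j=0}\psi(d_j/\bar d_j)\Big\}\prod_{m_j>0}\zeta_j,
\qquad n^{-C}\le\zeta_j\le\frac{Cn^\sigma}j . \tag{12}
$$

For a lower bound on the total weight, take $S_j=\lfloor ns(\lfloor\sqrt j\rfloor^2/n)\rfloor$ for $j<n$. This path has $O(\sqrt n)$ jumps, and $nh(j/n)\le d_j\le nh(j/n)+C\sqrt j$. Thus $\psi(d_j/\bar d_j)=O(1/j)$, and the path has weight at least $\Omega\exp\{-\tilde O(\sqrt n)\}$.

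For an upper bound, replace $\psi$ in (12) by $\min(1,\psi)$ and extend the sum to all $j\ge2$. This only enlarges the constant in the bound on $\zeta_j$. Suppose $\mathbf S\notin E_N$. Since $\mathbf S$ is monotone and $s$ is Lipschitz, at least $cW$ indices have $|d_j-\bar d_j|\ge W/3$. The sum is then at least $cW^3/n^2$. Counting the sizes and locations of $k$ jumps gives

$$
\sum_{\mathbf S}\prod_{m_j>0}\frac{Cn^\sigma}{j}\le\sum_k\binom nk\frac{(Cn^\sigma\log n)^k}{k!}\le\exp\{\tilde O(n^{1-(1-\sigma)/2})\}.
$$

The quantity $W^3/n^2=n^{1-3(1-\sigma)/7}$ dominates both error terms. Hence $\pi(E_N)\to1$.

*The order of the visits.* Let $B=\lceil n^{1-(1-\sigma)/8}\rceil$, so that $W=o(B)$. Call the visit to $I$ *long* if $x_0n\le I\le x_1n-B$ and $q-I\ge B$. This depends only on the order of the visits.

The range $[x_0n,x_1n]$ contains $cn/B$ disjoint blocks of $2B$ indices. Independently for each block, the first index visited lies in its left half with probability $\frac12$, and that visit is then long. So the probability that no visit is long is at most $2^{-cn/B}$.

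*A long visit.* Condition on the order and on the values fixed before the first long visit. We may suppose that these values can be completed to a path in $E_N$. Put $x=I/n$ and $\Delta=(q-I)/n\ge B/n$. Then

$$
S_q\ge ns(x+B/n)-W\ge ns(x)+cB .
$$

For small $c'>0$, the value $k^*=\lfloor ns(x)+c'B\rfloor$ is therefore available to the sampler.

By (3) and (11), the probability of choosing $S_I=k$ is proportional, within factors $n^{\pm C}$, to

$$
z(k)=(a_I/a_q)^k\prod_{j=I+1}^q(j-k),\qquad\text{where}\qquad
\frac{z(k+1)}{z(k)}=\frac{a_I}{a_q}\cdot\frac{I-k}{q-k}.
$$

By (10), the convexity of $G$, and the bound $G''\ge c$ on $[x,x+B/n]$,

$$
\frac{a_I}{a_q}=\frac{G(x+\Delta)}{G(x)}+\tilde O(n^{-1/2})\ge1+\frac\Delta{h(x)}+\frac{c\Delta B}n .
$$

The error term is absorbed because $\Delta B/n\ge n^{-1/4}$. On the other hand, for $k\le k^*$,

$$
\frac{q-k}{I-k}\le1+\frac{\Delta}{h(x)-c'B/n}\le1+\frac\Delta{h(x)}+\frac{Cc'\Delta B}n .
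$$

For small $c'$, it follows that $z(k+1)/z(k)\ge1+c(B/n)^2$ for all $k<k^*$.

Every value compatible with $E_N$ is at most $k^*-c'B/2$. The sampler thus chooses such a value with probability at most $n^C\exp(-cB^3/n^2)$. Since $B^3/n^2\ge n^{5/8}$, adding the term $2^{-cn/B}$ proves the theorem. ∎

**Corollary 4.1.** *In the setting of Theorem 4.1, let the number $M$ of SIP draws satisfy $\log M=o(N^{(1-\sigma)/8})$. With probability tending to one, the importance sampling estimate of $\pi(E_N)$ is zero, although $\pi(E_N)\to1$. On the same data, the AP sampler estimates the posterior probability of any given set of paths to any fixed accuracy in $N^{O(1)}$ cycles.*

*Proof.* By a union bound, with probability tending to one no draw lies in $E_N$. The second statement follows from Corollary 3.1, since eventually $Y_n\ge N^{-3}$. ∎
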